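\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{Remark}{Remark}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\xs}{x^\star}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\title{Finite-Sum Optimization: A One-Step Proof for AdaGrad\\ with Loopless Variance Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AdaLVR algorithm of Batardi\`ere and Kwon runs AdaGrad, in its Norm or Diagonal version, on the SAGA or L-SVRG gradient estimator. For an average of $n$ convex $L$-smooth functions, they proved a rate of $O((L+\sqrt{nL})/T)$, although the algorithm is not given $L$. Their proof bounds the regret, bounds the cumulative second moment of the estimator, and solves the resulting implicit inequality. In this work, we obtain the theorem from a single potential, a sum of three squared distances, which decreases in expectation at each step by at least the optimality gap. The key term is the squared distance from the preconditioner to a constant: its increment cancels the error caused by adapting the step-size. The proof is self-contained, treats the four variants at once, and lowers one constant of the bound from $8$ to $2$.
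\end{abstract}

\section{Introduction}

Many estimation problems, such as least-squares and logistic regression, ask for a minimizer of an average
\[ f=\frac1n\sum_{i=1}^n f_i \]
of convex $L$-smooth functions on $\R^d$. Variance-reduced methods such as SAGA \cite{saga} and L-SVRG \cite{hofmann,kovalev} reach a $1/T$ rate with $O(1)$ component gradients per iteration on average, provided that their constant step-size is tuned to $L$. Their analysis is short, because one Lyapunov function controls both the iterate and the stored gradients.

AdaGrad \cite{mcmahan,duchi} computes its step-sizes from the observed gradients, and adapts to an unknown $L$ \cite{levy}. Batardi\`ere and Kwon \cite[Theorem~1]{bk} showed that this adaptivity persists with the SAGA and L-SVRG estimators. Their argument has three stages. The regret is first bounded by the trace of the final preconditioner, and this trace by a multiple of $(\sum_t\|g_t\|^2)^{1/2}$, where $g_t$ is the gradient estimate. Next, $\E\sum_t\|g_t\|^2$ is bounded in terms of the cumulative optimality gap. Finally, Jensen's inequality moves the expectation under the square root, which leaves a quadratic inequality to be solved for that gap.

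\paragraph{Contributions}
We show that the constant step-size type of argument suffices for this theorem, once one square is added to the potential. With that square, AdaGrad satisfies the one-step inequality of gradient descent with step-size $h$, \emph{for every $h>0$ simultaneously} and with no error term (Lemma~\ref{lem:adagrad}). The proof can therefore pick $h$ as a function of $L$. It telescopes once, and needs no regret bound, no comparison between traces, no cumulative moment bound, no exchange of expectation and square root, and no quadratic inequality. Every estimate it uses is proved below.

\paragraph{Related work}
The only earlier proof of the theorem that we know of is the one in \cite{bk}. Its passage through a regret bound is shared with the analyses of AdaGrad in \cite{levy} and of adaptive SVRG in \cite{cutkosky,dubois}.

The idea closest to ours is the \emph{virtual step-size} of Rodomanov, Jiang and Stich \cite[inequality~(3.1)]{rodomanov}. They show that scalar AdaGrad-type rules built on gradient differences satisfy a constant step-size inequality up to a telescoping error, and apply this to SVRG with epochs. Their algorithms differ from AdaLVR, and their inequality involves smoothness and variance, whereas Lemma~\ref{lem:adagrad} holds for arbitrary vectors and allows diagonal scaling. Gupta, Koren and Singer \cite{gupta} simplify the regret analysis of AdaGrad by comparing with the best fixed preconditioner, which concerns the first of the three stages above. Adding the squared error of an adaptive gain to a Lyapunov function is a classical device in adaptive control \cite{parks}.

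The remaining ingredients are standard. The estimates on one AdaGrad step come from \cite{auer,mcmahan,duchi}. The common description of SAGA and L-SVRG is due to Hofmann et al.\ \cite{hofmann}. The second-moment bound and the memory term of the potential are those of constant step-size analyses \cite{saga,hofmann,kovalev,gorbunov}; see \cite{fareed} for a recent exposition. Applying the smoothness inequality at the current iterate rather than at the minimizer, which accounts for the better constant, is as in \cite{saga}. What we contribute is the potential \eqref{eq:psi} and the resulting proof.

\section{Setting}

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_A^2=\ps{x}{Ax}$, where $A$ is a nonnegative scalar or a nonnegative diagonal matrix. Let $X\subset\R^d$ be compact and convex, with diameter at most $D$. The assumptions are those of \cite{bk}.

\begin{Assumption}[Convexity and smoothness]\label{ass:smooth}
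The functions $f_1,\dots,f_n:\R^d\to\R$ are convex and have $L$-Lipschitz gradients, where $L>0$.
\end{Assumption}

\begin{Assumption}[Existence of a minimum]\label{ass:min}
Some point $\xs\in X$ minimizes $f$ over $\R^d$. In particular, $\nabla f(\xs)=0$.
\end{Assumption}

\section{AdaGrad with loopless variance reduction}

This section recalls the two components of AdaLVR, builds the potential, and states the theorem. The proofs are in the appendices.

\paragraph{AdaGrad}
Fix $\eta>0$ and $x_1\in\R^d$. From vectors $g_1,g_2,\dots\in\R^d$ and $A_0=0$, AdaGrad forms either the scalars or the diagonal matrices
\[
A_t=\big(A_{t-1}^2+\|g_t\|^2\big)^{1/2}\quad\text{(Norm)},\qquad
A_t=\big(A_{t-1}^2+\diag(g_tg_t^\top)\big)^{1/2}\quad\text{(Diagonal)},
\]
where $\diag$ keeps only the diagonal entries. It then moves to
\begin{equation}\label{eq:adagrad}
x_{t+1}\in\argmin_{x\in X}\big\|x-(x_t-\eta A_t^{-1}g_t)\big\|_{A_t}^2 .
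\end{equation}
Here $A_t^{-1}$ is the pseudo-inverse, and ties are broken by any fixed rule. Inside a trace, a scalar counts as a $1\times1$ matrix, and $I$ is the identity of the same size as $A_t$. We set
\[ \alpha=\sqrt{\Tr I},\qquad \beta=\eta+\frac{D^2}{2\eta}, \]
so that $\alpha=1$ for Norm and $\alpha=\sqrt d$ for Diagonal. For a parameter $h>0$, which the algorithm does not use, define
\begin{equation}\label{eq:psi}
\Psi_t=\frac1{2\eta}\|x_t-\xs\|_{A_{t-1}}^2+\frac h2\Tr\Big[\Big(A_{t-1}-\frac\beta h I\Big)^2\Big].
\end{equation}

\begin{Lemma}\label{lem:adagrad}
Suppose that $\|x_1-\xs\|\le D$. For any vectors $(g_t)$, any $h>0$ and all $t\ge1$,
\[ \Psi_{t+1}-\Psi_t\le-\ps{g_t}{x_t-\xs}+\frac h2\|g_t\|^2 . \]
\end{Lemma}

This is exactly the inequality that $\|x_t-\xs\|^2/(2h)$ satisfies under projected gradient descent with constant step-size $h$.

\paragraph{SAGA and L-SVRG}
Both estimators keep a reference point $y_{t,i}$ for each component, starting from $y_{1,i}=x_1$. At step $t$, an index $i_t$ is drawn uniformly from $\{1,\dots,n\}$, independently of the past, and
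\begin{equation}\label{eq:estimator}
g_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(y_{t,i_t})+\frac1n\sum_{i=1}^n\nabla f_i(y_{t,i}).
\end{equation}
Some reference points are then \emph{refreshed}, meaning that $y_{t+1,i}=x_t$, and the others are kept. SAGA refreshes the point of index $i_t$. L-SVRG refreshes all of them when an independent coin with success probability $p=1/n$ succeeds, and none otherwise.\footnote{This is the rule in the text and proofs of \cite{bk}. The pseudo-code there has a misprint, $x^{(t-1)}$ for $\tilde x^{(t-1)}$.} We use only one fact about these rules: \emph{given the past, each point is refreshed with probability $1/n$}.

\paragraph{Combining AdaGrad with SAGA and L-SVRG}
AdaLVR is the iteration \eqref{eq:adagrad} driven by \eqref{eq:estimator}, with output $\bar x_T=\frac1T\sum_{t=1}^Tx_t$. Our potential for it is
\begin{equation}\label{eq:phi}
\Phi_t=\Psi_t+h\sum_{i=1}^n\|\nabla f_i(y_{t,i})-\nabla f_i(\xs)\|^2\ \ge0 .
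\end{equation}
It has one squared distance for each part of the state: the iterate, the preconditioner and the memory.

\begin{Theorem}\label{thm:main}
Let Assumptions~\ref{ass:smooth} and~\ref{ass:min} hold, let $\eta>0$, and let $x_1\in\R^d$ satisfy $\|x_1-\xs\|\le D$, as every point of $X$ does. Put $\Delta_1=f(x_1)-f(\xs)$. For each of the four variants of AdaLVR and every $T\ge1$,
\[
\E[f(\bar x_T)]-f(\xs)\le
\frac{\alpha\big(\eta+\frac{D^2}{2\eta}\big)\sqrt{4Ln\Delta_1}+2L\alpha^2\big(\eta+\frac{D^2}{2\eta}\big)^2}{T}.
\]
\end{Theorem}

This is the bound of \cite[Theorem~1]{bk} with $2L$ in place of $8L$ in the second term. It gives the same $O(n+(L+\sqrt{nL})/\varepsilon)$ gradient complexity.

\begin{Remark}
The statement in \cite{bk} allows any $x_1\in\R^d$, but its proof uses $\|x_1-\xs\|\le D$ (in Lemma~7 there), and it is false without such a condition. Indeed, take $d=1$, $n=2$, $f_1(x)=f_2(x)=x^2/2$, $X=[-\frac12,\frac12]$, $L=D=\eta=T=1$ and $x_1=10$: the gap is $50$, while the bound of \cite{bk} is $48$. Theorem~\ref{thm:main} covers an arbitrary $x_1$ by taking $D=\max\{\operatorname{diam}X,\|x_1-\xs\|\}$.
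\end{Remark}

\section{Conclusion and perspectives}

One additional square reduces the analysis of AdaLVR to that of a constant step-size method, whose step-size is chosen in the last line of the proof. Since Lemma~\ref{lem:adagrad} assumes nothing about the vectors $g_t$, it may serve the same purpose for other estimators, such as those of \cite{gorbunov}. The projection is needed only to guarantee $\|x_t-\xs\|\le D$. Removing it, a question raised in \cite{bk}, is not addressed here.

\appendix

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:adagrad}]
Let $z=x_t-\eta A_t^{-1}g_t$ and $B=A_t-A_{t-1}$, whose entries are nonnegative. The optimality condition of \eqref{eq:adagrad} gives $\ps{A_t(z-x_{t+1})}{x_{t+1}-\xs}\ge0$. Also, $A_tA_t^{-1}g_t=g_t$, because $g_t$ vanishes in every coordinate where $A_t$ does. Hence
\begin{align*}
\|x_{t+1}-\xs\|_{A_t}^2&\le\|z-\xs\|_{A_t}^2\\
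&=\|x_t-\xs\|_{A_{t-1}}^2-2\eta\ps{g_t}{x_t-\xs}+\|x_t-\xs\|_B^2+\eta^2\ps{g_t}{A_t^{-1}g_t}.
\end{align*}
Since $\|x_t-\xs\|\le D$, and $A_t^2-A_{t-1}^2=(A_t+A_{t-1})B\le2A_tB$ entrywise,
\[
\|x_t-\xs\|_B^2\le D^2\Tr B,\qquad
\ps{g_t}{A_t^{-1}g_t}=\Tr\big[A_t^{-1}(A_t^2-A_{t-1}^2)\big]\le2\Tr B.
\]
So the increment of the first term of \eqref{eq:psi} is at most $-\ps{g_t}{x_t-\xs}+\beta\Tr B$. The increment of the second term equals
\[ \frac h2\Tr(A_t^2-A_{t-1}^2)-\beta\Tr B=\frac h2\|g_t\|^2-\beta\Tr B, \]
and $\beta\Tr B$ cancels in the sum.
\end{proof}

Let $\E_t$ denote expectation given all draws made before step $t$. The random variables below take finitely many values, so all expectations exist.

\begin{Proposition}\label{prop:descent}
Under the hypotheses of Theorem~\ref{thm:main}, if $0<h\le1/(4L)$, then for all $t\ge1$,
\[ \E_t[\Phi_{t+1}]\le\Phi_t-\big(f(x_t)-f(\xs)\big). \]
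\end{Proposition}

\begin{proof}
Let $u_i=\nabla f_i(x_t)-\nabla f_i(\xs)$ and $w_i=\nabla f_i(y_{t,i})-\nabla f_i(\xs)$, and put $U=\frac1n\sum_i\|u_i\|^2$ and $W=\frac1n\sum_i\|w_i\|^2$. As $\nabla f(\xs)=0$, we have $g_t=u_{i_t}-(w_{i_t}-\E_t[w_{i_t}])$. A variance is at most the corresponding second moment, so
\[ \E_t[g_t]=\nabla f(x_t),\qquad \E_t\|g_t\|^2\le2U+2W. \]
Each $w_i$ is replaced by $u_i$ with probability $1/n$, so the memory term of \eqref{eq:phi} has expected increment $h(U-W)$. Together with Lemma~\ref{lem:adagrad}, this gives
\begin{align*}
\E_t[\Phi_{t+1}]-\Phi_t
&\le-\ps{\nabla f(x_t)}{x_t-\xs}+h(U+W)+h(U-W)\\
&\le\ps{\nabla f(x_t)}{\xs-x_t}+\frac U{2L}\ \le\ f(\xs)-f(x_t),
\end{align*}
where the last step is Lemma~\ref{lem:smooth} with $(x,y)=(x_t,\xs)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $S=\sqrt{4Ln\Delta_1}$ and $0<h\le1/(4L)$. By convexity, Proposition~\ref{prop:descent} and $\Phi_{T+1}\ge0$,
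\[
T\big(\E[f(\bar x_T)]-f(\xs)\big)\le\sum_{t=1}^T\E[f(x_t)-f(\xs)]\le\Phi_1\le\frac{\alpha^2\beta^2}{2h}+\frac{hS^2}{2},
\]
where the last step uses $A_0=0$ and Lemma~\ref{lem:smooth} with $(x,y)=(\xs,x_1)$. Choose $1/h=4L+S/(\alpha\beta)$. Then $hS\le\alpha\beta$, so the right-hand side is at most $2L\alpha^2\beta^2+\alpha\beta S$.
\end{proof}

\section{Helper Lemma}

The following textbook inequality is the only place where smoothness is used. We include its usual proof.

\begin{Lemma}[{see \cite[Theorem~2.1.5]{nesterov}}]\label{lem:smooth}
Under Assumption~\ref{ass:smooth}, for all $x,y\in\R^d$,
\[ \frac1{2Ln}\sum_{i=1}^n\|\nabla f_i(y)-\nabla f_i(x)\|^2\le f(y)-f(x)-\ps{\nabla f(x)}{y-x}. \]
\end{Lemma}

\begin{proof}
The function $\varphi(v)=f_i(v)-f_i(x)-\ps{\nabla f_i(x)}{v-x}$ is nonnegative and has an $L$-Lipschitz gradient. With $q=\nabla\varphi(y)=\nabla f_i(y)-\nabla f_i(x)$,
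\[ 0\le\varphi(y-q/L)\le\varphi(y)-\int_0^{1/L}(1-Ls)\|q\|^2\,ds=\varphi(y)-\frac{\|q\|^2}{2L}. \]
Averaging over $i$ gives the claim.
\end{proof}

\end{document}
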